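\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\begin{document}

\title{Median-of-Means as the Unique Extremal Radial M-Estimator and the Exact Constants of the Block-$L_p$ Path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study M-estimators that aggregate block means in $\R^d$ when all but a fraction $\eps<1/2$ of the blocks lie in a ball of unknown radius. Majumdar recently proposed that median-of-means (MoM) has the best worst-case robustness constant among convex losses, and that nonconvex block-$L_p$ losses do better. We prove that the extremality of MoM does not require convexity. For $d\ge3$, every nondecreasing lower semicontinuous loss of the Euclidean distance has constant at least $(1-\eps)/\sqrt{1-2\eps}$, and equality holds only for geometric MoM. We then compute the exact constant of the block-$L_p$ estimator for all $p\in(0,1)$ and $\eps\in(0,1/2)$, both on the line and for $d\ge3$. On the line it is given by a Riesz equilibrium measure, and it is asymptotic to $\frac12((1-\eps)/(1-2\eps))^{1/p}$ as $p\downarrow0$. It also gives the exact separation at which the estimator always selects a good block. These results correct the constants proposed earlier. Finally, we show that nonconvexity does help when the radius is known: for large $\eps$ and $d$, a nonconvex loss then attains the trimmed-block oracle bound, while no convex loss that is even in each coordinate does.
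\end{abstract}

\section{Introduction}

Median-of-means estimators split a sample into blocks, average each block, and combine the averages by a median. Their guarantees under heavy tails and contamination rest on a deterministic fact: if most block means are within $r$ of the target $\mu$, then the aggregate is within a fixed multiple of $r$. The best such multiple is the \emph{robustness constant}. For the geometric median, with a fraction $\eps$ of arbitrary blocks, Minsker \cite[Lemma~2.1]{Minsker} bounded it by
\begin{equation}\label{eq:benchmark}
\frac{1-\eps}{\sqrt{1-2\eps}} .
\end{equation}
Related bounds hold on Riemannian manifolds \cite{Yang} and in metric spaces \cite{HsuSabato}.

The median minimises a sum of distances, so one may ask whether another loss has a smaller constant. Majumdar \cite{Majumdar} studies this question on the line. The main impossibility theorem there states that every convex loss has constant at least $1/(1-2\eps)$. It is paired with the claim that, for separated outliers, the loss $|u|^p$ with small $p$ reproduces a trimmed-block oracle with constant $1/(1-\eps)$. These statements need correction. The scalar median lies between two good blocks, so its constant is $1$. Also, if the good blocks are $-1,0,1$ and two bad blocks equal $10$, then as $p\downarrow0$ the $L_p$ objective tends to $4$ at each good block and to $3$ at the point $10$. We keep the model and the robustness constant of \cite{Majumdar}, allow any dimension, and use none of the results of that paper.

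Our first and main contribution is an impossibility theorem with no convexity assumption, with the optimal constant, and with its case of equality (Theorem~\ref{thm:main}). For $d\ge3$ and each $\eps\in(0,1/2)$, every nonlinear loss of the Euclidean distance has a constant strictly larger than \eqref{eq:benchmark}. The loss may be bounded or discontinuous, and it may behave differently at different scales. The proof finds a scale at which the loss is touched from below by a line or a logarithm, and puts the good blocks at the distance where contact occurs.

The second contribution is the exact constant along the block-$L_p$ path (Theorems~\ref{thm:line} and~\ref{thm:space}). On the line, two explicit measures give matching upper and lower bounds. The constant grows exponentially in $1/p$, and a fixed separation between good and bad blocks does not prevent this (Theorem~\ref{thm:sep}).

Third, we exhibit a setting in which the gap between convex and nonconvex losses envisaged in \cite{Majumdar} does occur. In it the loss may depend on $r$, and both $d$ and $\eps$ are large (Theorem~\ref{thm:tuned}).

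Earlier comparisons of losses use other criteria. Huber \cite{Huber} showed that the scalar median minimises the maximal bias around a symmetric unimodal law. Prasad, Balakrishnan and Ravikumar \cite{PBR} showed that convex radial losses have dimension-dependent bias at the Gaussian model. Sch\"otz \cite{Schotz} proves breakdown and tail bounds for convex losses of the distance in Hadamard spaces. Klooster and Nielsen \cite{KN} obtain an oracle property for redescending losses when the outliers diverge. We are not aware of an earlier sharp bound on the robustness constant over nonconvex losses, or of its value for any $p<1$. The constant \eqref{eq:benchmark} of the median itself is not new, and the potential theory used in Section~\ref{sec:Lp} is classical \cite{BGR,PS}.

\section{Model and block M-estimators}

\subsection{Contamination model and robustness constant}

Throughout, $|\cdot|$ is the Euclidean norm, $0<\eps<1/2$, and
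\[
\kappa:=\frac{\eps}{1-\eps}\in(0,1),\qquad M(c):=\frac1{\sqrt{1-c^2}}\quad(0\le c<1).
\]
Thus \eqref{eq:benchmark} equals $M(\kappa)$. The block means are $Z_1,\dots,Z_B\in\R^d$.

\begin{assumption}[Block contamination]\label{ass}
There are $\mu\in\R^d$, $r>0$ and a set $G$ of at least $(1-\eps)B$ indices such that $|Z_b-\mu|\le r$ for all $b\in G$.
\end{assumption}

We write $g=|G|$ and $k=B-g$ for the numbers of good and bad blocks. The size condition on $G$ is then $k\le\kappa g$.

A \emph{loss} is a nondecreasing lower semicontinuous function $\rho:[0,\infty)\to[0,\infty)$ with $\rho(0)=0$. It is \emph{linear} if $\rho(u)=mu$ for some $m>0$. The block M-estimator $\hat t_\rho$ is a global minimiser of
\[
F_\rho(t):=\sum_{b=1}^B\rho(|Z_b-t|),\qquad t\in\R^d .
\]
Linear losses give MoM. Minimisers exist, because $F_\rho$ is lower semicontinuous and does not increase under projection onto the convex hull of the blocks. The robustness constant is
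\[
C_d(\rho,\eps):=\sup\frac{|\hat t_\rho-\mu|}{r}.
\]
As in \cite{Majumdar}, the supremum is over all $B$, $\mu$ and $r$, all configurations satisfying Assumption~\ref{ass}, and all minimisers. In particular, the loss is fixed before the scale of the data is chosen, and replacing $\rho$ by $\rho(R\,\cdot)$ with $R>0$ leaves the constant unchanged. The constant is nondecreasing in $d$, again by projection. It is at least $1$, since all blocks may sit at one point at distance $r$ from $\mu$. For $\rho(u)=u^p$ we write $F_p$ and $C_d(p,\eps)$.

The constant enters deviation bounds in the usual way \cite[Theorem~3.1]{Minsker}. Suppose $n$ independent observations have mean $\mu$ and covariance of trace $\sigma^2$, and at most $\eps_0B$ of the $B$ equal blocks are corrupted. For $0<q<\eps-\eps_0$, the inequalities of Chebyshev and Hoeffding give
\[
\mathbb P\Bigl(|\hat t_\rho-\mu|>C_d(\rho,\eps)\,\sigma\sqrt{B/(qn)}\Bigr)\le e^{-2B(\eps-\eps_0-q)^2}.
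\]

\subsection{Adversarial configurations}

For $c\in(0,1)$ and $R>0$, let $K(c,R)$ be the closed ball with centre $\mu=(R/c)e_1$ and radius $r=|\mu|/M(c)$. Up to an orthogonal map, every closed ball of positive radius that misses the origin has this form. Expanding the square gives
\begin{equation}\label{eq:ball}
z\in K(c,R)\iff 2R\langle z,e_1\rangle\ge c\,(R^2+|z|^2).
\end{equation}
Hence $\langle z,e_1\rangle\ge c|z|$ on $K(c,R)$, and $K(c,R)$ contains every $z$ with $|z|=R$ and $\langle z,e_1\rangle=cR$. For $d\ge2$ we put $z_\pm=ce_1\pm\sqrt{1-c^2}\,e_2$.

\begin{lemma}[Two supporting lines]\label{lem:lines}
Let $d\ge2$, let $g$ be even and $1\le k\le\kappa g$, and let $R,L,s,s'>0$ satisfy $c:=ks'/(gs)<1$. Suppose that
\begin{align*}
\rho(u)&\ge\rho(R)+s(u-R)&&\text{for }0\le u\le R+2R/c,\\
\rho(u)&\ge\rho(L)+s'(u-L)&&\text{for }0\le u\le L+2R/c.
\end{align*}
Then $C_d(\rho,\eps)\ge M(c)$.
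\end{lemma}

\begin{proof}
Put $g/2$ good blocks at each of the points $Rz_\pm\in K(c,R)$, and $k$ bad blocks at $-Le_1$. For $z\ne0$ we have $|z-t|-|z|\ge-\langle z,t\rangle/|z|$, with equality only if $t$ is a multiple of $z$. Since $z_+$ and $z_-$ are linearly independent,
\[
F_\rho(t)-F_\rho(0)>-gsc\,t_1+ks't_1=0\qquad\text{for }0<|t|\le2R/c .
\]
So no minimiser lies in the open ball with centre $\mu=(R/c)e_1$ and radius $|\mu|=M(c)r$.
\end{proof}

\begin{lemma}[Comparison and discretisation]\label{lem:compare}
Let $w$ be a continuous unbounded loss, and let $\nu$ be a probability measure on the closed ball with centre $\mu$ and radius $r$. Suppose that $x$ is the unique minimiser of
\[
\Phi(t):=\int w(|z-t|)\,d\nu(z)+\kappa\,w(|x-t|).
\]
If a loss $\rho\ge w$ agrees with $w$ at $|z-x|$ for every $z\in\operatorname{supp}\nu$, then $C_d(\rho,\eps)\ge|x-\mu|/r$.
\end{lemma}

\begin{proof}
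Choose $g$ good blocks in $\operatorname{supp}\nu$ whose empirical measure tends weakly to $\nu$ as $g\to\infty$. Put $\lfloor\kappa g\rfloor$ bad blocks at $x$. Any minimiser $t_g$ of $F_\rho$ satisfies
\[
F_w(t_g)\le F_\rho(t_g)\le F_\rho(x)=F_w(x).
\]
Since $w$ is unbounded, the sequence $(t_g)$ is bounded. By equicontinuity, $F_w/g\to\Phi$ locally uniformly. Every limit point of $(t_g)$ therefore minimises $\Phi$, and so $t_g\to x$.
\end{proof}

For $d\ge3$, let $\nu_c$ be the uniform law on the circle $\{ce_1+\sqrt{1-c^2}\,(e_2\cos\phi+e_3\sin\phi)\}$, which lies in $K(c,1)$. The next lemma is a form of the sub-mean inequality for subharmonic functions.

\begin{lemma}[Averaging over a circle]\label{lem:circle}
Let $w$ be a continuous loss such that $y\mapsto w(e^y)$ is convex. Then, for all $t\in\R^d$,
\[
\int w(|z-t|)\,d\nu_c(z)\ge w\Bigl(\sqrt{1-2ct_1+t_1^2}\Bigr).
\]
\end{lemma}

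\begin{proof}
Put $D=1-2ct_1+t_1^2\ge1-c^2$ and $v=(t_2^2+t_3^2)^{1/2}$. On the circle, $|z-t|^2\ge a-a'\cos(\phi-\phi_0)$ for some $\phi_0$, where $a=D+v^2$ and $a'=2v\sqrt{1-c^2}\le2v\sqrt D$. Hence
\[
\int\log|z-t|^2\,d\nu_c(z)\ge\log\frac{a+\sqrt{a^2-a'^2}}2\ge\log\frac{D+v^2+|D-v^2|}2\ge\log D .
\]
Now apply Jensen's inequality to the convex nondecreasing function $w(e^y)$.
\end{proof}

\section{An impossibility result without convexity}

\subsection{The convex benchmark}

We first record the exact constants of convex losses. The upper bound is Minsker's directional derivative argument, with the slopes of the loss inserted.

\begin{proposition}[Convex losses]\label{prop:convex}
Let $\rho\not\equiv0$ be a convex loss, $a_0=\rho'(0+)$ and $a_\infty=\lim_{u\to\infty}\rho(u)/u$. Put $\theta=\kappa a_\infty/a_0\in[\kappa,\infty]$.
\begin{enumerate}
\item For $d\ge2$, $C_d(\rho,\eps)=M(\theta)$ if $\theta<1$, and $C_d(\rho,\eps)=\infty$ if $\theta\ge1$.
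\item $C_1(\rho,\eps)=1$ if $\theta<1$, and $C_1(\rho,\eps)=\infty$ if $\theta>1$.
\end{enumerate}
In particular, MoM has constant $1$ for $d=1$ and $M(\kappa)$ for $d\ge2$.
\end{proposition}

\begin{proof}
\textbf{Step 1: Upper bounds.}
Let $\theta<1$, and suppose a minimiser lies outside the ball of Assumption~\ref{ass}. We may take the minimiser to be $0$ and the ball to be $K(c,R)$. In the direction $e_1$, each good term of $F_\rho$ has one-sided derivative at most $-a_0c$, and each bad term at most $a_\infty$. Thus $ga_0c\le ka_\infty$, so $c\le\theta$. For $d=1$ each good term has derivative at most $-a_0$, which gives the contradiction $1\le\theta$.

\step{Step 2: Lower bounds.}
If $\rho$ vanishes near $0$, put all blocks at $\mu$ and let $r\downarrow0$; the constant is infinite. Otherwise all subgradients at positive points are positive. Take a subgradient $s$ at a small point $R$ and a subgradient $s'$ at a large point $L$, so that $\kappa s'/s$ exceeds any prescribed number below $\theta$. By the choice of $k/g\le\kappa$, Lemma~\ref{lem:lines} then applies with $c$ arbitrarily close to $\min(\theta,1)$. This proves part~1.

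If $d=1$ and $\theta>1$, we can arrange $ks'>gs$ with $k\le\kappa g$. Put the good blocks at $\mu=R$ and the bad blocks at $-L$. Then $F_\rho(t)-F_\rho(0)\ge(ks'-gs)t>0$ for $t>0$. The error is at least $R$, and $r$ is arbitrary.
\end{proof}

So the bound $1/(1-2\eps)$ of \cite[Theorem~3.3]{Majumdar} fails whenever $\theta<1$. On the line many losses are optimal at a given $\eps$, but only MoM is optimal at all levels.

\begin{proposition}[Uniqueness on the line]
A loss satisfies $C_1(\rho,\eps)=1$ for all $\eps\in(0,1/2)$ if and only if it is linear.
\end{proposition}

\begin{proof}
Only necessity remains. Fix $u,v>0$ and take $\eps=k/(2k+1)$. Put $k$ blocks at $0$, one at $u$, and $k$ at $u+v$. Both $[0,u]$ and $[u,u+v]$ are admissible balls, so the minimiser is $u$. Comparison with $0$ gives $k\rho(u)+k\rho(v)\le\rho(u)+k\rho(u+v)$. If the middle block is moved to $0$, the minimiser is $0$, and comparison with $u$ gives $k\rho(u+v)\le(k+1)\rho(u)+k\rho(v)$. Letting $k\to\infty$ shows that $\rho$ is additive. It is also monotone and not identically zero, so it is linear.
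\end{proof}

\subsection{Median-of-means is the unique extremal estimator}

In higher dimensions a single contamination level already singles out MoM.

\begin{theorem}[Impossibility for arbitrary losses]\label{thm:main}
Let $d\ge3$ and $0<\eps<1/2$, or let $d=2$ and $1/3<\eps<1/2$. Every loss $\rho$, convex or not, satisfies
\[
C_d(\rho,\eps)\ge\frac{1-\eps}{\sqrt{1-2\eps}},
\]
with equality if and only if $\rho$ is linear.
\end{theorem}

\begin{proof}
Linear losses give equality by Proposition~\ref{prop:convex}. We assume that $\rho$ is not linear and prove that $C_d(\rho,\eps)>M(\kappa)$.

\step{Step 1: Nearly flat losses.}
Fix an integer $g\ge2/\kappa$. Suppose that for every $N>2g$ there is $R>0$ with $\rho(NR)\le(1+\frac1{2g})\rho(R)$. Put good blocks at $2jRe_1$ for $1\le j\le g$, and two bad blocks at $x=NRe_1$. Assumption~\ref{ass} holds with $\mu=(g+1)Re_1$ and $r=gR$, and
\[
F_\rho(x)\le g\rho(NR)\le(g+\tfrac12)\rho(R).
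\]
Any point $t$ is at distance less than $R$ from at most one good block. Hence $F_\rho(t)\ge(g+1)\rho(R)$ whenever $|t-x|\ge R$. So there is a minimiser within $R$ of $x$, and $C_d(\rho,\eps)\ge(N-g-2)/g$. Since $N$ is arbitrary, the constant is infinite.

We may therefore assume that, for some $N>2g$, we have $\rho(NR)>(1+\frac1{2g})\rho(R)$ for all $R>0$. Then $\rho$ grows at least like a positive power, and
\begin{equation}\label{eq:growth}
\rho>0\text{ on }(0,\infty),\qquad \rho(u)/\log u\to\infty\quad(u\to\infty).
\end{equation}
Put $m=\liminf_{u\downarrow0}\rho(u)/u\in[0,\infty]$.

\step{Step 2: Contact with lines.}
Suppose that $\rho(u)\ge mu$ for all $u>0$, so that $m<\infty$. As $\rho$ is positive and not linear, there are $u_1>0$ and $s'$ with $m<s'<\rho(u_1)/u_1$. On $[0,u_1]$ the function $\rho(u)-s'u$ takes negative values, vanishes at $0$, and is positive at $u_1$. It therefore attains its minimum at some $L\in(0,u_1)$. This gives a supporting line at $L$ with slope $s'$, valid on $[0,u_1]$.

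We claim that, on some fixed interval $[0,u_2]$, there are supporting lines at arbitrarily small points $R>0$ with slopes $s\in(0,s')$. If $\rho(R)=mR$ for arbitrarily small $R>0$, take $s=m$, which is then positive by \eqref{eq:growth}. Otherwise $\rho(u)>mu$ on some interval $(0,u_2]$. For $s\in(m,s')$ let $R_s$ minimise $\rho(u)-su$ on $[0,u_2]$. The minimum is negative, so $R_s>0$. By lower semicontinuity, any limit point $R_0$ of $R_s$ as $s\downarrow m$ satisfies $\rho(R_0)\le mR_0$. Hence $R_0=0$, and the claim follows.

Take such a pair $(R,s)$ with $R+2R/\kappa\le u_2$ and $L+2R/\kappa\le u_1$. Since $s'/s>1$, there are an even $g$ and $k\le\kappa g$ with $c=ks'/(gs)\in(\kappa,1)$. Lemma~\ref{lem:lines} gives $C_d(\rho,\eps)\ge M(c)>M(\kappa)$.

\step{Step 3: Contact with a logarithm.}
In the remaining case, $\rho(u_0)/u_0<m$ for some $u_0>0$. For a large enough $A$, the function
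\[
f(u)=\frac{\rho(u)}{A\log(1+u/A)},\qquad u>0,
\]
satisfies $f(u_0)<m=\liminf_{u\downarrow0}f(u)$. It is lower semicontinuous, and by \eqref{eq:growth} it is positive and tends to infinity as $u\to\infty$. So it attains a positive minimum at some $R>0$. After replacing $\rho$ by $\rho(R\,\cdot)$, we obtain $\gamma,\gamma'>0$ such that
\[
\rho(u)\ge w(u):=\gamma\log(1+\gamma'u)\quad(u\ge0),\qquad \rho(1)=w(1).
\]
The loss $w$ is unbounded and strictly concave, and $w(e^y)$ is convex in $y$. By Lemma~\ref{lem:compare}, it suffices to find $c\in(\kappa,1)$ and a law $\nu$ on the unit vectors in $K(c,1)$ such that
\[
\Phi(t)=\int w(|z-t|)\,d\nu(z)+\kappa w(|t|)>w(1)=\Phi(0)\qquad\text{for all }t\ne0 .
\]

\step{Step 4: The case $d\ge3$.}
Strict concavity gives $w(1-\kappa)>(1-\kappa)w(1)$. Choose $c\in(\kappa,1)$ with
\[
\eta:=w(1-c)-(1-\kappa)w(1)>0,
\]
and take $\nu=\nu_c$. If $t\ne0$ and $t_1\le0$, Lemma~\ref{lem:circle} gives $\Phi(t)\ge w(1)+\kappa w(|t|)>w(1)$. If $t_1>0$, put $\tau=\min(t_1,1)$. Then $1-2ct_1+t_1^2\ge1-2c\tau+\tau^2\ge(1-c\tau)^2$. By Lemma~\ref{lem:circle} and concavity,
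\[
\Phi(t)\ge w(1-c\tau)+\kappa w(\tau)\ge(1-\tau)w(1)+\tau w(1-c)+\kappa\tau w(1)=w(1)+\tau\eta .
\]

\step{Step 5: The case $d=2$, $\eps>1/3$.}
Now $0<2-2\kappa<1$. By strict concavity there is $c\in(\kappa,1)$ with
\[
\eta:=\tfrac12w(2-2c)-(1-\kappa)w(1)>0.
\]
Let $\nu$ be uniform on $\{z_+,z_-\}$. For $0<\tau=|t|\le1$ put $a_\pm=\max(\langle z_\pm,t\rangle/\tau,0)\in[0,1]$. Then $|z_\pm-t|\ge1-\tau a_\pm$ and $a_++a_-\le\max(|z_++z_-|,1)=2c$. Concavity and subadditivity of $w$ give
\[
\Phi(t)\ge(1-\tau)w(1)+\frac\tau2\bigl(w(1-a_+)+w(1-a_-)\bigr)+\kappa\tau w(1)\ge w(1)+\tau\eta .
\]
For $|t|>1$, projection onto the unit disc gives $\Phi(t)\ge\Phi(t/|t|)>w(1)$.
\end{proof}

If $\rho>0$ on $(0,\infty)$, each construction above displaces all minimisers. For such losses the theorem therefore holds under every rule for breaking ties.

\section{Exact constants along the block-\texorpdfstring{$L_p$}{Lp} path}\label{sec:Lp}

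We now determine how much robustness is lost on passing from $p=1$ to $p\in(0,1)$.

\subsection{The scalar constant}

Put $\beta=(1+p)/2$ and, for $x>1$,
\[
I_p=\frac{\Gamma(\beta)\,\Gamma(1-p/2)}{\sqrt\pi},\qquad
H_p(x)=p\int_1^x(y^2-1)^{\beta-1}dy,\qquad
E_p(x)=\frac{I_pH_p(x)}{(x^2-1)^p-H_p(x)^2}.
\]

\begin{theorem}[Block-$L_p$ on the line]\label{thm:line}
Let $0<p<1$. Then $E_p$ is an increasing bijection from $(1,\infty)$ onto $(0,1/2)$, and
\[
C_1(p,\eps)=E_p^{-1}(\eps).
\]
No finite configuration attains the supremum. Moreover,
\[
C_1(p,\eps)\sim\Bigl(I_p\,\frac{1-\eps}{1-2\eps}\Bigr)^{1/p}\ \text{ as }\eps\uparrow\tfrac12,
\qquad
C_1(p,\eps)\sim\frac12\Bigl(\frac{1-\eps}{1-2\eps}\Bigr)^{1/p}\ \text{ as }p\downarrow0 .
\]
\end{theorem}

For a measure $\sigma$ write $U^\sigma(z)=\int|z-y|^p\,d\sigma(y)$. Let $\omega$ be the probability measure on $[-1,1]$ with density proportional to $(1-y^2)^{-\beta}$. We use one classical fact: \emph{$U^\omega$ is constant on $[-1,1]$}. See \cite[Lemma~3.1]{BGR}, or the symmetric case of \cite[Lemma~1]{PS} with index $1+p$. Evaluating the beta integrals at $z=0$ shows that the constant is $I_p$.

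The measure $\lambda$ below is the hitting law of $[-1,1]$ for the symmetric $(1+p)$-stable process started at $x$. Step~1 repeats its derivation by inversion from \cite{BGR,PS}.

\begin{proof}
Normalise to $\mu=0$ and $r=1$. Fix $x>1$ and write $I=I_p$, $H=H_p(x)$, $E=E_p(x)$ and $D=x^2-1$. We first note that
\begin{equation}\label{eq:key}
0<H<(x-1)D^{\beta-1}=\frac{D^\beta}{x+1}.
\end{equation}
Indeed, both sides vanish as $x\downarrow1$. The right side has derivative $D^{\beta-1}\bigl(\beta-(1-\beta)\frac{x-1}{x+1}\bigr)$, which exceeds $pD^{\beta-1}=H_p'(x)$. In particular $H^2<D^p$.

\step{Step 1: Inversion.}
The map $T(y)=x-D/(x-y)$ is an involution of $[-1,1]$, with
\[
|Ty-Tz|=\frac{D|y-z|}{(x-y)(x-z)},\qquad 1-(Ty)^2=\frac{D(1-y^2)}{(x-y)^2}.
\]
A change of variables gives, for continuous $f$,
\[
\int f\,d\omega=D^{1-\beta}\int f(Ty)\,(x-y)^{p-1}d\omega(y).
\]
Taking $f=1$ yields $\int(x-y)^{p-1}d\omega(y)=D^{\beta-1}$. Integrating this in $x$ yields $U^\omega(x)=I+H$. Taking $f=(x-\cdot)^p$, and then $f=|\cdot-Tz|^p$ with $|z|\le1$, yields
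\[
D^\beta\int\frac{d\omega(y)}{x-y}=I+H,\qquad D^\beta\int\frac{|y-z|^p}{x-y}\,d\omega(y)=I(x-z)^p .
\]
Define
\[
d\lambda(y)=\frac1I\Bigl(\frac{D^\beta}{x-y}-H\Bigr)d\omega(y).
\]
By \eqref{eq:key} its density is positive. The identities above show that $\lambda$ has mass one and that
\begin{equation}\label{eq:lambda}
U^\lambda(z)=(x-z)^p-H\quad(|z|\le1),\qquad J:=U^\lambda(x)=\frac{D^p-H(I+H)}I .
\end{equation}
Thus $E=H/(H+J)$, or equivalently $E/(1-E)=H/J$.

\step{Step 2: Upper bound.}
Suppose that $x$ minimises $F_p$ for a configuration satisfying Assumption~\ref{ass}. The function $F_p$ is strictly concave on each interval that contains no block, so it is not constant on $[-1,1]$. Therefore
\[
0<\int\bigl(F_p(t)-F_p(x)\bigr)d\lambda(t)=\sum_{b=1}^B\bigl(U^\lambda(Z_b)-|Z_b-x|^p\bigr)\le-gH+kJ .
\]
Here we used \eqref{eq:lambda} for the good blocks and $|Z_b-t|^p\le|Z_b-x|^p+|x-t|^p$ for the bad ones. Hence $H/J<\kappa$, that is, $E_p(x)<\eps$. Minimisers below $-1$ are handled by reflection.

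\step{Step 3: Lower bound.}
Suppose that $E<\eps$. The measure $Q=\omega-E\lambda$ has mass $1-E$, and
\[
\frac{dQ}{d\omega}(y)=\frac{D^p-HD^\beta/(x-y)}{D^p-H^2}.
\]
This is positive on $[-1,1]$, again by \eqref{eq:key}. Put $V(t)=U^Q(t)+E|x-t|^p$. By \eqref{eq:lambda}, $V=I+EH$ on $[-1,1]$, and
\[
V(x)=I+H-EJ=I+EH .
\]
In other words, $Q+E\delta_x$ is the equilibrium measure of $[-1,1]\cup\{x\}$. The function $V$ is decreasing on $(-\infty,-1]$, concave on $[1,x]$, and increasing on $[x,\infty)$. So $x$ minimises $V$. Since $\kappa>E/(1-E)$, the point $x$ is the unique minimiser of $U^Q(t)/(1-E)+\kappa|x-t|^p$. Lemma~\ref{lem:compare}, with $\nu=Q/(1-E)$ and $\rho(u)=w(u)=u^p$, gives $C_1(p,\eps)\ge x$.

\step{Step 4: Monotonicity and range.}
Differentiation gives
\[
E_p'(x)=\frac{IpD^{\beta-1}\bigl((x-1)D^{\beta-1}-H\bigr)\bigl((x+1)D^{\beta-1}-H\bigr)}{(D^p-H^2)^2},
\]
which is positive by \eqref{eq:key}. As $x\downarrow1$ we have $E_p(x)=O((x-1)^{\beta-p})\to0$.

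Write $U=U^\omega(x)=I+H$. Jensen's inequality gives $U\le x^p$. The symmetry of $\omega$ and the arithmetic--geometric mean inequality give $U\ge\int(x^2-y^2)^{p/2}d\omega(y)\ge D^{p/2}$. Consequently
\[
0\le\delta:=\frac{U^2-D^p}{I}\le\frac{pD^{p-1}}I,\qquad \frac HJ=\frac{U-I}{U-\delta}.
\]
As $x\to\infty$ we get $H/J\to1$, so $E_p(x)\to1/2$. Together with Steps~2 and~3, this proves that $C_1(p,\eps)=E_p^{-1}(\eps)$ and that the supremum is not attained.

\step{Step 5: Asymptotics.}
Take $x=C_1(p,\eps)$. Then $H/J=\kappa$, so $U=(I-\kappa\delta)/(1-\kappa)$. We have $x\to\infty$ as $\eps\uparrow1/2$. The same holds as $p\downarrow0$, because then $E_p\to0$ pointwise. In either limit $\delta/p\to0$, and $\sqrt D\le U^{1/p}\le x$ gives
\[
x\sim U^{1/p}\sim\bigl(I/(1-\kappa)\bigr)^{1/p}.
\]
Finally, $1/(1-\kappa)=(1-\eps)/(1-2\eps)$ and $\log I_p=-p\log2+O(p^2)$.
\end{proof}

\subsection{The constant in dimension at least three}

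\begin{theorem}[Block-$L_p$ in higher dimensions]\label{thm:space}
For $0<p<1$ put
\[
c_p=\min_{0<\tau\le1}\frac{1+\tau^2-(1-\kappa\tau^p)^{2/p}}{2\tau}.
\]
Then $\kappa<c_p<1$, and $C_d(p,\eps)=M(c_p)$ for every $d\ge3$. This constant is strictly decreasing in $p$. It tends to the MoM constant as $p\uparrow1$, and to infinity as $p\downarrow0$.
\end{theorem}

\begin{proof}
\textbf{Step 1: Properties of $c_p$.}
For $p<1$ the quotient tends to infinity as $\tau\downarrow0$, so the minimum is attained. Taking $\tau=1$ shows that $c_p<1$. For each $\tau$ the quotient is continuous and strictly decreasing in $p$, and at $p=1$ it equals $\kappa+\tau(1-\kappa^2)/2$. Hence $c_p$ is strictly decreasing, $c_p>\kappa$, and $c_p\to\kappa$ as $p\uparrow1$. For $c\in(0,1)$, the condition $c\le c_p$ is equivalent to
\begin{equation}\label{eq:cp}
(1-2c\tau+\tau^2)^{p/2}+\kappa\tau^p\ge1\qquad\text{for all }\tau\in(0,1].
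\end{equation}
If $c<c_p$, all these inequalities are strict.

\step{Step 2: Upper bound.}
Suppose a minimiser lies outside the ball of Assumption~\ref{ass}. After a similarity, the minimiser is $0$ and the ball is $K(c,1)$. Define $A,q>0$ by
\[
A=\frac1g\sum_{b\in G}|Z_b|^p,\qquad Aq^2=\frac1g\sum_{b\in G}|Z_b|^{p-2}.
\]
H\"older's inequality gives $Aq^p=A^{1-p/2}(Aq^2)^{p/2}\ge1$. For $h>0$ and $b\in G$, \eqref{eq:ball} gives
\[
|Z_b-he_1|^2\le|Z_b|^2\bigl(1-ch+(h^2-ch)|Z_b|^{-2}\bigr).
\]
Raise this to the power $p/2$ and apply Jensen's inequality with weights $|Z_b|^p/(gA)$. We get
\[
\frac1g\sum_{b\in G}|Z_b-he_1|^p\le A\bigl(1-ch(1+q^2)+h^2q^2\bigr)^{p/2}\le A(1-2chq+h^2q^2)^{p/2}.
\]
Take $h=\tau/q$. On moving from $0$ to $he_1$, each bad term increases by at most $h^p\le A\tau^p$. So $F_p(he_1)\ge F_p(0)$ implies \eqref{eq:cp}. Thus $c\le c_p$, and the relative error $M(c)$ is at most $M(c_p)$.

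\step{Step 3: Lower bound.}
Let $0<c<c_p$. By Lemma~\ref{lem:circle},
\[
\Phi(t):=\int|z-t|^p\,d\nu_c(z)+\kappa|t|^p\ge(1-2ct_1+t_1^2)^{p/2}+\kappa|t|^p .
\]
The right side exceeds $1=\Phi(0)$ for every $t\ne0$. This is immediate for $t_1\le0$. It follows from the strict form of \eqref{eq:cp} for $0<t_1\le1$, and by comparison with $\tau=1$ for $t_1>1$. Lemma~\ref{lem:compare} gives $C_d(p,\eps)\ge M(c)$, and we let $c\uparrow c_p$. The limit as $p\downarrow0$ follows from $C_d\ge C_1$ and Theorem~\ref{thm:line}.
\end{proof}

\section{Separation, energy landscape and the trimmed-block oracle}

\subsection{The exact separation threshold}

Following \cite{Majumdar}, call a configuration \emph{$\Delta$-separated} if it satisfies Assumption~\ref{ass} and $|Z_b-\mu|\ge r+\Delta$ for all $b\notin G$.

\begin{theorem}[Separation threshold]\label{thm:sep}
Let $d=1$, $0<p<1$ and $r,\Delta>0$. The local minimisers of $F_p$ are exactly the block means, good and bad.
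\begin{enumerate}
\item If $1+\Delta/r\ge C_1(p,\eps)$, then in every $\Delta$-separated configuration every global minimiser is a good block mean.
\item If $1+\Delta/r<C_1(p,\eps)$, then the supremum of the error over $\Delta$-separated configurations is $C_1(p,\eps)\,r$, the same as without separation.
\end{enumerate}
\end{theorem}

\begin{proof}
Strict concavity excludes local minima away from the blocks. At a block, $F_p(Z_b+h)-F_p(Z_b)\ge|h|^p-O(|h|)>0$ for small $h\ne0$. For part~1, Theorem~\ref{thm:line} puts every global minimiser at distance strictly less than $C_1(p,\eps)r\le r+\Delta$ from $\mu$, so it is not a bad block. For part~2, the configurations from Step~3 of that proof, scaled by $r$, are $\Delta$-separated whenever $1+\Delta/r\le x<C_1(p,\eps)$.
\end{proof}

For fixed $\Delta/r$, all sufficiently small $p$ fall under part~2.

\subsection{The oracle and losses tuned to the radius}

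The trimmed-block oracle of \cite{Majumdar} is the centre of a smallest ball containing at least $(1-\eps)B$ blocks. It is a version of the least median of squares estimator \cite{Rousseeuw}. The upper bound in the next lemma is standard.

\begin{lemma}[The oracle constant]\label{lem:oracle}
The oracle has robustness constant exactly $2$, for every $d$ and every $\eps\in(0,1/2)$.
\end{lemma}

\begin{proof}
A smallest ball has radius at most $r$ and contains a good block, so its centre is within $2r$ of $\mu$. Conversely, take $\mu=0$, $r=1$, $k=\lfloor\eps B\rfloor\ge1$ and $0<\eta<1$. On a line, put $k$ good blocks at $-1$, the other $B-2k$ good blocks at $1$, and $k$ bad blocks at $3-\eta$. The smallest ball containing $B-k$ blocks has centre $2-\eta/2$.
\end{proof}

Since $C_1(p,\eps)\to\infty$ as $p\downarrow0$, Theorem~\ref{thm:sep} and Lemma~\ref{lem:oracle} rule out the oracle equivalence stated in \cite[Theorem~5.2]{Majumdar}. The description of the local minimisers rules out \cite[Theorem~5.3]{Majumdar}.

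There is a simple way to reach the oracle bound when $r$ is known. Any minimiser for the nonconvex loss $\mathbf 1\{u>r\}$ has at least $g>B/2$ blocks within distance $r$. One of them is good, so the error is at most $2r$. The next result shows that in high dimension knowledge of $r$ does not give convex losses this advantage. It covers radial losses, coordinatewise losses and all $\ell_q$ norms.

\begin{theorem}[Convex losses with known radius]\label{thm:tuned}
Fix $r>0$ and $d>2/\kappa$. Let $\ell:\R^d\to\R$ be convex and even in each coordinate; it may depend on $r$ and $\eps$. There is a configuration satisfying Assumption~\ref{ass} with this $r$, and a minimiser $\hat t$ of $\sum_b\ell(Z_b-t)$, such that
\[
|\hat t-\mu|\ge M(\kappa-2/d)\,r .
\]
\end{theorem}

\begin{proof}
Choose an integer $j$ with $c=1-2j/d\in(\kappa-2/d,\kappa]$. Let $x$ be the positive multiple of $(1,\dots,1)$ with $|x|=cM(c)r$, and put $\mu=x/c$. The good blocks are the points $Sx$, each repeated $d$ times, where $S$ runs over the diagonal sign matrices with exactly $j$ negative entries. Since $\langle Sx,x\rangle=c|x|^2$, we have $|Sx-\mu|^2=|x|^2(c^{-2}-1)=r^2$. Put $k=cg$ bad blocks at $-x$. This number is an integer and is at most $\kappa g$.

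Let $v$ be a subgradient of $\ell$ at $x$. By symmetry, $Sv$ is a subgradient at $Sx$ and $-v$ is a subgradient at $-x$. The matrices $S$ average to $c$ times the identity, so these subgradients sum to $gcv-kv=0$. Hence $\hat t=0$ is a minimiser, and $|\mu|=M(c)r$.
\end{proof}

We have $M(\kappa)>2$ exactly when $\eps>2\sqrt3-3\approx0.464$. In this range no fixed loss attains the oracle bound in any dimension $d\ge2$, by Theorem~\ref{thm:main}. For large $d$, no convex loss as in Theorem~\ref{thm:tuned} attains it either, even when tuned to $r$. The tuned nonconvex loss $\mathbf 1\{u>r\}$ does.

\section{Conclusion}

In dimension at least three, MoM is the unique minimiser of the robustness constant among all radial block M-estimators with a fixed loss. Along the block-$L_p$ path the exact constant increases from the MoM value to infinity as $p$ decreases. On the line it is explicit, and it determines the separation needed to exclude bad blocks. At high contamination levels and in high dimension, the oracle bound is attained by a nonconvex loss adapted to the radius, and within the classes considered here neither property is enough alone.

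Some questions remain open. In the plane with $\eps\le1/3$, we have proved the extremality of MoM only among convex losses. For the planar block-$L_p$ constant we have the bounds $E_p^{-1}(\eps)\le C_2(p,\eps)\le M(c_p)$, but no formula. We also do not know whether the symmetry assumption in Theorem~\ref{thm:tuned} can be removed.

\begin{thebibliography}{99}

\bibitem{BGR} R.~M. Blumenthal, R.~K. Getoor and D.~B. Ray. On the distribution of first hits for the symmetric stable processes. \emph{Trans. Amer. Math. Soc.} 99:540--554, 1961.

\bibitem{HsuSabato} D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. \emph{J. Mach. Learn. Res.} 17(18):1--40, 2016.

\bibitem{Huber} P.~J. Huber. Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35:73--101, 1964.

\bibitem{KN} J. Klooster and B. Nielsen. On (in)consistency of M-estimators under contamination. arXiv:2502.09145, 2025.

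\bibitem{Majumdar} A. Majumdar. Median-of-means as an extremal convex estimator and a nonconvex route to the trimmed oracle. arXiv preprint, September 2026.

\bibitem{Minsker} S. Minsker. Geometric median and robust estimation in Banach spaces. \emph{Bernoulli} 21(4):2308--2335, 2015.

\bibitem{PBR} A. Prasad, S. Balakrishnan and P. Ravikumar. A unified approach to robust mean estimation. arXiv:1907.00927, 2019.

\bibitem{PS} C. Profeta and T. Simon. On the harmonic measure of stable processes. arXiv:1501.03926, 2015.

\bibitem{Rousseeuw} P.~J. Rousseeuw. Least median of squares regression. \emph{J. Amer. Statist. Assoc.} 79:871--880, 1984.

\bibitem{Schotz} C. Sch\"otz. Transformed Fr\'echet means for robust estimation in Hadamard spaces. arXiv:2511.06933, 2025.

\bibitem{Yang} L. Yang. Some properties of Fr\'echet medians in Riemannian manifolds. arXiv:1110.3899, 2011.

\end{thebibliography}

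\end{document}
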